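# A Poisson Law for the Interaction Horizon of Weakly Modulated Photonic Loop Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang et al. bound the risk of a time-multiplexed (TDM) photonic reservoir from below by granting the readout every interaction that the optical paths allow. We show that this floor can be zero while the true risk approaches the whole target variance, and we find sharp replacements at weak modulation. The drive is independent, identically distributed and symmetric, and the sources have zero mean. In (i)–(iii), every loop coupler is modulated and light moves between loops in one direction only.

(i) *Horizon*: if no product of at most $k$ round-trip amplitudes is constant, output moments of order $k$ cannot reproduce an interaction among more than $k/2$ widely separated steps. This holds for any number of features and shots.

(ii) *Steady sources*: take $K$ loops of equal delay, second-moment receivers, gains in $[\kappa,2\kappa]$ with $\kappa\to0$, and a drive with $v=\operatorname{Var}(G^2)>0$. The least normalized risk for the product of two drive values $\ell$ round trips apart is $\Pr[\operatorname{Poisson}(\ell v\kappa^4/4)\ge K]+o(1)$. With unlimited shots, one circuit is asymptotically optimal for all bilinear tasks at once.

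(iii) *Pulsed sources*: in the same limit, the horizon for a product of two squared drive values is asymptotic to $K^2/(2v\kappa^4)$ for large $K$.

A two-loop circuit with one cross gate reaches any prescribed even lag with polynomially many shots, so the one-direction assumption is needed.

## 1 Introduction

A delay-based reservoir stores its input history in circulating signals and trains a linear readout on what leaves the loops [2,3]. When the data modulate the loop couplers, an optical path multiplies functions of the drive at several times. The readout can then use products across time lags.

Zhang, Zhou, Jiang, Chen and Tang [1] turn this observation into a design certificate. They collect all harmonics carried by source-compatible path pairs and project the target onto this dictionary. The residual is a risk floor for every operating point and shot budget. They note that the floor is not tight, which leaves open how much it can be raised.

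The dictionary overlooks a cost of storage. Light held from step $s$ to step $t$ meets a modulated coupler on every round trip, so its amplitude is multiplied by functions of intermediate drive values. This disturbance is identical in every shot and cannot be averaged away. A noiseless readout may, however, use arbitrarily large weights to cancel it between features. We determine how much cancellation is possible.

1. *A floor beyond path support.* For directed circuits we prove a non-asymptotic risk floor for receivers of any moment order (Theorem 2). Extend the all-pairs example of [1] to $L$ steps, keeping its coupler angles. At unit delay the path floor is $0$, whereas the risk of every second-moment receiver is at least $1-38/(3L)$.
2. *The sharp law for steady sources.* For directed circuits with equal delays, second-moment receivers and weak modulation by a non-binary drive, we compute the optimal risk of every bilinear task up to $o(1)$. A tapped cascade attains it in the limit of unlimited shots (Theorem 4).
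3. *The gain from pulsing.* If the sources may vary in time, the horizon for a product of squares grows quadratically in the number of loops. We find its leading constant (Theorem 5).
4. *Cross gates.* Under stability and invertibility conditions, any fixed network without a dark mode has a finite horizon for steady second moments (Proposition 6). One cross gate can make that horizon as long as desired (Proposition 7).

All results concern population risk under independent, symmetric drive values. For a finite alphabet this is the training-window risk of a full-factorial design, as in the analytic example of [1].

**Related work.** The closest bound is the floor of [1], whose rank refinement adds nothing for a scalar target. The capacity bound of Dambre et al. [4] counts features, which are unrestricted here. Nokkala et al. [5] limit reservoirs whose transition matrix is independent of the input. The memory limits in [3,6] come from finite sampling or physical noise. Trade-offs between memory and nonlinearity are well documented [4,7,8], but we know of no earlier sharp law that survives unlimited features and noiseless readout.

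Several ingredients are borrowed. Lemma 1 is the sequential testing receiver of Nair, Guha and Tan [9], which descends from [10]. We use it as a proof device in the function space of the drive. Tapped all-pass cascades are classical in system identification [11], and clusters of coherent states are known to approximate low photon-number states [12]. Proposition 6 is related to the asymptotic orthogonality of inequivalent matrix product states [13]. The new steps are the simultaneous nulling of all path terms, the reduction of steady second moments to single paths, and the matching circuits.

Appendix A contains the longer proofs.

## 2 Setting

### 2.1 Directed TDM circuits

The circuit has finitely many rails, reference arms included, and $K$ loops with integer delays $\tau_1,\dots,\tau_K$. Put $D=\sum_l\tau_l$ and $\tau=\max_l\tau_l$. At step $i$ each rail receives a fresh time bin, which leaves as an output when the step ends.

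The loops are visited in the order $1,\dots,K$. The coupler of loop $l$ acts on the returning loop mode $m$ and one time bin $b$ by

$$
m\mapsto m\cos\theta-b\sin\theta,\qquad b\mapsto m\sin\theta+b\cos\theta,\qquad \theta=\theta_l+\kappa_lG_i .
$$

Any fixed passive optics, with loss, may act on the time bins before, between and after the couplers. Each loop has a fixed phase and loss and meets no other gate. We call such a circuit *directed*. The class contains the single-channel, coupling-encoded template of [1] without cross gates and with a transparent readout splitter. A common delay splits the circuit into independent residue classes, each with unit delays.

The sources do not depend on the drive, are independent between steps, and have zero mean and finite moments. By default they may differ between steps, and the loops start empty. In *steady operation* all steps use the same source and the start is moved to $-\infty$.

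### 2.2 Propagation of moments

A normally ordered output moment of order $k$ is a sum of *terms*. Each term is one input moment times $k$ path amplitudes or their conjugates [1]. The $k$ paths are its *legs*.

Between steps, a leg has one of $D+2$ *statuses*: not yet started, gone, or stored in loop $l$ and meeting its coupler at the steps $i\equiv r\pmod{\tau_l}$. Give these the ranks $0$, $K+1$ and $l$, respectively. The *holding factor* of loop $l$ is

$$h_l(G)=\cos(\theta_l+\kappa_lG).$$

Three facts follow from the model.

- **(P1)** A term is a product $\prod_if_i(G_i)$, with $f_i$ constant outside the lifetimes of its legs.
- **(P2)** A term vanishes if exactly one leg starts at some step.
- **(P3)** Every change of status raises the rank. If no leg changes status at step $i$, then $f_i$ is a multiple of the product of the holding factors of the legs that meet a coupler at that step.

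We also use the state-space form

$$
\mathbf m_i=A(G_i)\mathbf m_{i-1}+B(G_i)\xi_i,\qquad
\mathbf a_i=C(G_i)\mathbf m_{i-1}+E(G_i)\xi_i. \tag{1}
$$

Here $\mathbf m_i$ lists the $D$ loop modes, $\mathbf a_i$ the outputs, and $\xi_i$ the source and vacuum modes of step $i$. Networks with cross gates have the same form, with continuous matrices. Put

$$\mathcal A=(\bar A\otimes A)\oplus(A\otimes A)\oplus(\bar A\otimes\bar A),\qquad \mathcal M=\mathbb E\,\mathcal A(G).$$

The network is *stable* if $\mathcal M$ has spectral radius below $1$.

### 2.3 Receivers and learning task

The features of a receiver of *order $k$* are real linear combinations of normally ordered output moments of order at most $k$. They may involve any finite set of outputs. An *affine* receiver has order $2$, as for homodyne and heterodyne second moments.

**Conditions.** The $G_i\in[-1,1]$ are independent, with a common symmetric law and variance $\sigma^2>0$. Write $\hat G=G/\sigma$ and $v=\operatorname{Var}(G^2)$. Thus $v>0$ exactly when the drive takes more than two values. Norms of functions are $L^2$ norms under this law.

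For a real target $y$, let $R(y)$ be its squared distance from the span of $1$ and the noiseless features. Conditionally unbiased shot noise adds a nonnegative term to the error of each linear readout. Hence $R(y)$ bounds the risk of [1] from below at every shot budget and ridge parameter. It equals the limit of that risk at zero ridge parameter as the number of shots grows.

A *witness* is a real function $\psi$ orthogonal to $1$ and to all features. Expanding $\|y-f-\psi\|^2\ge0$ for a readout $f$ gives

$$R(y)\ge2\langle y,\psi\rangle-\|\psi\|^2. \tag{2}$$

## 3 The interaction horizon

### 3.1 Sequential nulling: witnesses from coin tosses

Define the *defect* of a real function $g$ of one drive value by

$$\delta(g)=\inf_c\|1-cg\|^2 .$$

For $g\neq0$ it equals $\operatorname{Var}(g)/\mathbb Eg^2$.

A *strategy* visits an interval of steps in order. At step $i$ it chooses a test function $g_i$, depending on the earlier bits, and draws a bit $\epsilon_i$. The bit is $1$, called a *hit*, with probability $\delta(g_i)$. These bits are auxiliary and do not depend on the realized drive.

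**Lemma 1 (Sequential nulling).** *For every strategy and every set $\mathcal E$ of bit strings, there is a real function $\pi$ of the drive on the interval with*

$$\mathbb E\pi=\|\pi\|^2=\Pr(\mathcal E).$$

*It is orthogonal to every product $\prod_if_i(G_i)$ with the following property: each string in $\mathcal E$ has a hit $i$ at which $f_i$ is a multiple of $g_i$.*

*Proof.* Write $1=e_i^0+e_i^1$, where $e_i^0$ is the projection of $1$ onto $g_i$. Then

$$\mathbb Ee_i^1=\|e_i^1\|^2=\delta(g_i),\qquad \mathbb Ee_i^0=\|e_i^0\|^2=1-\delta(g_i).$$

So $\pi_\epsilon=\prod_ie_i^{\epsilon_i}(G_i)$ has mean and squared norm $\Pr(\epsilon)$. Two strings use the same test at the first step where they differ, so their functions are orthogonal. Take $\pi=\sum_{\epsilon\in\mathcal E}\pi_\epsilon$. The last assertion follows from $e_i^1\perp g_i$ and independence. ∎

### 3.2 A risk floor for moment receivers

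Let $p_j$ be the least defect of a product of $j$ holding factors of the circuit, with repetitions allowed. Put $K_2=\binom{K+1}2$. Geometric variables take values in $\{1,2,\dots\}$ and are infinite if their parameter is zero.

**Theorem 2 (Horizon floor).** *Consider any directed circuit.*

*(a) Let the receiver have order $k\ge2$, and let $w\ge\lfloor k/2\rfloor$. Suppose $y(G_{t_0},\dots,G_{t_w})$ has zero mean in each argument separately, with at least $n$ steps strictly between consecutive $t_j$. Then*

$$
R(y)\ge\|y\|^2\,\Pr\Bigl[\operatorname{Bin}\bigl(\lfloor n/\tau\rfloor,\ \min_{j\le k}p_j\bigr)\ge\tbinom{D+k+1}{k}\Bigr]^{w}.
$$

*(b) Let the delays be $1$ and the receiver affine. Suppose $y$ is a finite sum of single-step functions and pair terms $y_{st}(G_s,G_t)$, each pair term having zero mean in both arguments. Then*

$$R(y)\ge\sum_{s<t}\|y_{st}\|^2\Pr[T\le t-s-1], \tag{3}$$

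*where $T$ is a sum of independent geometric variables, $K_2$ with parameter $p_2$ and $K$ with parameter $p_1$.*

The number of path terms grows with the lag, but the number of hits needed to null them does not. By (P3), each hit removes one configuration of legs permanently.

The defects cannot be tuned away. From now on put

$$p=v\kappa^4/4 .$$

**Lemma 3 (Least defect).** *Let $v>0$, and let the support of the drive have more than $j$ points. If all gains lie in $[\kappa,2\kappa]$, then $p_j\ge(1-o(1))j^2p$ as $\kappa\to0$, uniformly in the offsets and gains.*

Under these hypotheses with $j=k$, and for fixed delays, the floor in Theorem 2(a) approaches $\|y\|^2$ once $n\gg\kappa^{-4}$, at every operating point.

**Example: the delay family.** The example of [1] has one loop of delay $d$, uniform signs $u_i$, and the normalized sum of all pairs $u_su_t$ as its target. Take their angles $\pi/4+u_i\pi/6$. Then

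$$h\propto1-u/\sqrt3,\qquad h^2\propto1-\sqrt3\,u/2,\qquad p_1=\tfrac14,\qquad p_2=\tfrac37,\qquad \mathbb ET=\tfrac{19}3 .$$

For $d=1$ and $L$ modulated steps, the path floor is $0$. In contrast, (3) and $\sum_{n\ge0}\Pr[T>n]=\mathbb ET$ give

$$R\ge1-\frac{2\,\mathbb ET}{L}=1-\frac{38}{3L}.$$

There is already a gain at their size $L=8$ with $d=2$. The $16$ pairs across residue classes are themselves witnesses. Each class also contains one pair with two intermediate steps, and $\Pr[T\le2]=3/28$. These witnesses are mutually orthogonal, so the floor rises from $4/7\approx0.571$ to $227/392\approx0.579$. The numerical second-moment risk reported in [1] for $d=2$ is $0.581$.

## 4 Sharp limits at weak modulation

In this section $v>0$, the receiver is affine, and all gains lie in $[\kappa,2\kappa]$. The drive law, $K$ and the delays are fixed as $\kappa\to0$. Let $\Gamma_j$ denote a sum of $j$ independent standard exponential variables.

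### 4.1 Steady sources: the Poisson law

A *bilinear task* is a finite sum

$$y=\sum_{s<t}\gamma_{st}\hat G_s\hat G_t,\qquad\sum_{s<t}\gamma_{st}^2=1. \tag{4}$$

Put $\mu_{st}=p(t-s-1)$. With independent standard exponentials $Z_{l,r}$, define

$$\Theta=\sum_{l=1}^K\tau_l\max_{1\le r\le\tau_l}Z_{l,r}.$$

Then $\mathbb E\Theta\le D(1+\ln\tau)$, and $\Theta=\Gamma_K$ for unit delays.

The *tapped cascade* has $K$ lossless unit loops on one rail, with zero offsets, zero phases and common gain $\kappa$. After coupler $l$, a balanced beam splitter taps the rail into a separate output rail $l$. At each step, one arm of a two-mode squeezed vacuum (TMSV) enters the main rail. The receiver reads the moments between the reference arms and the tap outputs.

**Theorem 4 (Poisson law).** *Let $y$ be a bilinear task.*

*(a) Every directed circuit in steady operation satisfies*

$$R(y)\ge\sum_{s<t}\gamma_{st}^2\Pr[\Theta\le\mu_{st}]-o(1).$$

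*(b) For unit delays, the infimum over these circuits and all affine receivers is*

$$\inf R(y)=\sum_{s<t}\gamma_{st}^2\Pr[\operatorname{Poisson}(\mu_{st})\ge K]+o(1), \tag{5}$$

*and the tapped cascade attains it up to $o(1)$.*

*The error terms are uniform in the task and in all circuit parameters not fixed above.*

At equal delays, each loop thus adds $4/(v\kappa^4)$ round trips to the mean reach. Extra rails, other offsets and other steady zero-mean sources do not improve (5).

For comparison, consider the path dictionary of the tapped cascade. Two legs that enter loop $1$ at $s$ and leave it at $t$ admit the harmonics $\pm2\kappa$ at both ends and $0$ in between. The dictionary therefore spans $\sin(2\kappa G_s)\sin(2\kappa G_t)$, and the floor of [1] is $O(\kappa^4)$ for every bilinear task. Equation (5) ranges over the whole interval from $0$ to $1$. No floor valid for this class at every shot budget can exceed it by more than $o(1)$.

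### 4.2 Pulsed sources: a quadratic horizon

The bound (3) needs $K_2+K$ hits, whereas (5) needs only $K$. In steady operation, terms with two stored legs are summed over all source times and cannot single out a distant one. A pulse removes this obstruction.

**Theorem 5 (Pulsed horizon).** *Let $y=G_s^2G_t^2$, with $\mu_{st}\to\mu\in(0,\infty)$. Let $R^*$ be the infimum of $R(y)$ over affine receivers and directed circuits with $K$ unit loops and step-dependent sources. Then, with independent gamma variables,*

$$
v^2\Pr\bigl[\tfrac14\Gamma_{K_2}+\Gamma_K\le\mu\bigr]
\le\liminf_{\kappa\to0}R^*\le\limsup_{\kappa\to0}R^*
\le(\mathbb EG^4)^2\Pr\bigl[\tfrac14\Gamma_{K_2}\le\mu\bigr].
$$

For large $K$, both probabilities pass from $0$ to $1$ at $\mu=(1+o(1))K^2/8$. The horizon is therefore asymptotic to $K^2/(2v\kappa^4)$, with $\kappa\to0$ taken first. The quadratic count in Theorem 2(b) is thus necessary. The attaining circuit uses slightly unequal gains.

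## 5 Circuits with cross gates

Consider a general passive network (1). Let $V'\subset V$ be subspaces invariant under $A(g)$ for every $g$ in the support of the drive. Call $V/V'$ a *dark mode* if it is one-dimensional and all these matrices act on it as the same nonzero number. A recirculating loop with an unmodulated coupler gives an example.

**Proposition 6 (Finite horizon without dark modes).** *Let a stable network run in steady operation with an affine receiver. Suppose it has no dark mode and $A(g_0)$ is invertible for some $g_0$ in the support. Then*

$$R(\hat G_s\hat G_t)\ge1-C_0e^{-c(t-s)}$$

*for constants $C_0,c>0$ that depend on the network and the drive law.*

These constants cannot be uniform over operating points. Take two lossless unit loops on one rail, with zero offsets and phases, gain $\kappa$ and TMSV sources. Between the two couplers insert the cross gate

$$(m_1,m_2)\mapsto(\varepsilon m_1+\alpha m_2,\ -\alpha m_1+\varepsilon m_2),\qquad\alpha=\sqrt{1-\varepsilon^2},\quad 0<\varepsilon\le1.$$

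For small $\varepsilon$, the second coupler nearly undoes the first, as in a spin echo.

**Proposition 7 (Echo circuit).** *Let $\ell=t-s$ be even and $y=\sin(\kappa G_s)\sin(\kappa G_t)$. With $S$ shots, one homodyne feature of this circuit predicts $y$ with risk at most*

$$C_1\ell^2\varepsilon^2\|y\|^2+\frac{C_2}{\varepsilon^4S}.$$

*Here $C_1$ is absolute and $C_2$ depends only on the squeezing. Taking $\varepsilon$ proportional to $1/\ell$ gives any fixed accuracy with $S=O(\ell^4)$.*

## 6 Discussion and outlook

A path between two steps does not guarantee that their interaction can be read. In a directed circuit, the intervening data impose a horizon even without loss or shot noise. Theorems 4 and 5 locate it at weak modulation. Proposition 7 shows that shielding stored light from the drive can extend it further than any fixed number of directed loops.

**Scope.** The circuits attaining Theorems 4 and 5 rely on fine cancellations between very small signals. They show that floors valid at every shot budget cannot be raised further, and they are not practical designs. Our results do not cover correlated drives, phase encoding or threshold clicks.

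**Open questions.** For unequal delays we prove only the lower bound, and we do not know whether the logarithm in $\mathbb E\Theta$ is needed. The optimal risk at a prescribed finite shot budget also remains to be found.

## Appendix A. Proofs

### A.1 The horizon floor

**Nulling one gap.** Pad every term to $k$ legs with legs that are always gone. A *configuration* is the multiset of the $k$ statuses. There are $\binom{D+k+1}{k}$ configurations. List those with at least one stored leg in order of total rank, breaking ties arbitrarily.

The strategy starts at the first configuration in the list. At each step it tests the product of holding factors that (P3) assigns to the current configuration, an empty product being $1$. After a hit it moves to the next configuration. Let $\mathcal E$ be the event that the list is exhausted within the gap.

Consider a term with a leg stored throughout the gap. Its configuration always belongs to the list, and its position increases whenever a leg changes status. Fix a string in $\mathcal E$, and suppose that $f_i$ is not a multiple of $g_i$ at any hit.

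We claim that the term's position exceeds $j$ after the $j$th hit. By induction it is at least $j$ before that step. If it equals $j$ afterwards, no leg changed status, so (P3) makes $f_i$ a multiple of $g_i$. This proves the claim. At the last hit the claim puts the term beyond the end of the list, a contradiction. Hence the function $\pi$ of Lemma 1 is orthogonal to the gap factor of every such term.

In any $\tau$ consecutive steps, a stored leg of the current configuration meets a coupler. Until the list is exhausted, each block of $\tau$ steps therefore contains a hit with conditional probability at least $\min_{j\le k}p_j$. So $\Pr(\mathcal E)$ is at least the binomial probability in Theorem 2(a).

**Proof of Theorem 2(a).** Let $\pi_j$ be this function on the gap between $t_{j-1}$ and $t_j$, and put $\psi=y\prod_j\pi_j$. A term that does not depend on some $G_{t_j}$ is orthogonal to $\psi$, by integrating that variable. So is the constant $1$.

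For any other nonzero term, each of the $w+1$ steps $t_j$ lies in the lifetime of a leg. By (P2) the legs have at most $w$ distinct starting steps. Thus some $t_j<t_{j'}$ are covered by legs with the same start. The leg covering $t_{j'}$ is then stored throughout the gap following $t_j$, and the term is nulled there.

So $\psi$ is a witness. Since $\langle y,\psi\rangle=\|\psi\|^2=\|y\|^2\prod_j\mathbb E\pi_j$, inequality (2) gives the result.

**Proof of Theorem 2(b).** The two legs of a nonzero term start together. If the term depends on $G_s$, both have started before the gap $(s,t)$. We may therefore shorten the list to the $K_2$ configurations with two stored legs and the $K$ with one stored leg and one gone. Their waiting times are independent geometric variables with parameters at least $p_2$ and $p_1$, respectively.

This gives witnesses $\psi_{st}=y_{st}\pi_{st}$ with $\mathbb E\pi_{st}\ge\Pr[T\le t-s-1]$. Each has zero mean in its first and last variables. Distinct witnesses are therefore orthogonal, and $\psi_{st}$ is orthogonal to every summand of $y$ other than $y_{st}$. Apply (2) to $\sum\psi_{st}$. ∎

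### A.2 The least defect

Suppose Lemma 3 fails. Then there are $\eta>0$, a sequence $\kappa\to0$, and products $f$ of $j$ holding factors with $\delta(f)\le(1-\eta)j^2p$. Rescale the factors as

$$\alpha_l\cos(\kappa_lG)+\beta_l\frac{\sin(\kappa_lG)}{\kappa_l},\qquad\alpha_l^2+\beta_l^2=1,\quad\alpha_l\ge0.$$

Along a subsequence the coefficients converge. Then $f$ converges uniformly on $[-1,1]$ to a nonzero polynomial $\prod_l(\alpha_l+\beta_lG)$ of degree at most $j$.

Since $\delta(f)\to0$, this polynomial is constant on the support, which has more than $j$ points. It is therefore a constant polynomial, and all limiting $\beta_l$ vanish. Each factor thus tends uniformly to $1$. Eventually $f>0$ on $[-1,1]$ and

$$(\ln f)''=-\sum_l\kappa_l^2\sec^2(\theta_l+\kappa_lG)\le-j\kappa^2 .$$

The even part $\varphi$ of $\ln f$ then satisfies $\varphi'(x)\le-j\kappa^2x$ on $[0,1]$. Hence $|\varphi(x)-\varphi(x')|\ge\frac12j\kappa^2|x^2-x'^2|$.

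Use $\operatorname{Var}Z=\frac12\mathbb E(Z-Z')^2$ for an independent copy $Z'$. By symmetry, even and odd functions of $G$ are uncorrelated. Therefore

$$\delta(f)=(1+o(1))\operatorname{Var}(\ln f)\ge(1+o(1))\operatorname{Var}\varphi\ge(1+o(1))j^2p,$$

a contradiction. ∎

### A.3 Steady operation

Let $X_i$ be the vector of the $d=3D^2$ normally ordered second moments of $\mathbf m_i$. By (1),

$$X_i=\mathcal A(G_i)X_{i-1}+b(G_i)$$

for a bounded function $b$. For a stable network, $\mathbb E\|A(G_n)\cdots A(G_1)\|_F^2$ decays exponentially, because it is a sum of entries of $\mathcal M^n$. Since $\|A\|\le1$, the second moments converge in $L^2$ as the start tends to $-\infty$.

**Lemma 8 (Reduction to one leg).** *Let a network run in steady operation with an affine receiver, and let $\mathcal M$ have spectral radius at most $r\in(0,1)$. For each $n\ge1$, suppose a real function $\pi_n$ is orthogonal to all entries of $A(G_n)\cdots A(G_1)$ and satisfies $\mathbb E\pi_n=\|\pi_n\|^2=F(n)$. Put $F(n)=0$ for $n\le0$. Then every bilinear task and every integer $J\ge d$ satisfy*

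$$R(y)\ge\sum_{s<t}\gamma_{st}^2F(t-s-1-J)-5\rho,\qquad\rho=(2J)^dr^{J-d}.$$

*Proof.* Since $F\le1$, we may assume $\rho\le1$. Let $\sum_{j<d}\beta_jz^j$ be the remainder of $z^J$ modulo the characteristic polynomial of $\mathcal M$. The spectrum of $\mathcal M$ is closed under conjugation, with multiplicities, so the $\beta_j$ are real.

Write the remainder in Newton form at the eigenvalues. Its $j$th divided difference has modulus at most $\binom Jjr^{J-j}$. The coefficients of the $j$th Newton polynomial have absolute sum at most $2^j$. Hence $\sum_j|\beta_j|\le\rho$.

Stationarity gives $\mathbb E[\hat G_{i-j}X_i]=\mathcal M^j\,\mathbb E[\hat G_0X_0]$ for $j\ge0$. By the Cayley–Hamilton theorem,

$$\tilde G_s=\hat G_s-\sum_{j<d}\beta_j\hat G_{s+J-j}$$

is orthogonal to $1$ and to every coordinate of $X_{s+J}$.

Let $\pi_{st}$ be the given function on steps $s+J+1,\dots,t-1$, and zero if there are no such steps. We claim that $\tilde G_s\pi_{st}\hat G_t$ is a witness. It has mean zero, and first moments of the outputs vanish. For a second moment between output steps $i\le i'$ there are three cases.

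- If $i'<t$, the moment does not involve $G_t$.
- If $i>s+J$, the moment is affine in $X_{s+J}$, with coefficients that depend on later drives only. It is nulled by $\tilde G_s$.
- If $i\le s+J$ and $i'\ge t$, the moment depends on the gap only linearly, through the entries of $A(G_{t-1})\cdots A(G_{s+J+1})$ or their conjugates. It is nulled by $\pi_{st}$.

Sum these witnesses with weights $\gamma_{st}$. The result is $\psi^0-e$, where

$$\psi^0=\sum_{s<t}\gamma_{st}\hat G_s\pi_{st}\hat G_t,\qquad e=\sum_{j<d}\beta_j\sum_{s<t}\gamma_{st}\hat G_{s+J-j}\pi_{st}\hat G_t .$$

Within each sum over $(s,t)$, the summands are orthogonal, as seen from their first and last variables. Thus $\|e\|\le\rho$ and

$$\langle y,\psi^0\rangle=\|\psi^0\|^2=\sum_{s<t}\gamma_{st}^2F(t-s-1-J)\le1 .$$

Inequality (2) gives this value minus at most $4\rho+\rho^2$. ∎

**Proof of Theorem 4(a).** For $\kappa\le\pi/8$, symmetry of the drive gives

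$$\mathbb Eh_l^2=\tfrac12\bigl(1+\cos2\theta_l\ \mathbb E\cos2\kappa_lG\bigr)\le\mathbb E\cos^2\kappa G .$$

The matrix $A$ is block triangular, with one weighted cyclic shift $A_l$ for each loop. Every nonzero entry of a product of $n$ such shifts contains at least $\lfloor n/\tau\rfloor$ independent holding factors. The matrix $\mathcal M$ is also block triangular, with diagonal blocks $\mathbb E(A_l\otimes A_{l'})$, where either factor may be conjugated. Applying Cauchy–Schwarz to their powers shows that we may take

$$r=(\mathbb E\cos^2\kappa G)^{1/\tau}\le e^{-c\kappa^2}.$$

With $J=\lceil\kappa^{-3}\rceil$ we obtain $\rho\to0$ and $pJ\to0$.

To construct $\pi_n$, use a strategy with $K$ phases. Phase $l$ tests $h_l$ at every step and ends once each residue modulo $\tau_l$ has had a hit. Let $\mathcal E$ be the event that all phases end within $n$ steps.

An entry of $A(G_n)\cdots A(G_1)$ is a sum over single legs stored throughout the interval. A leg that stays in loop $l$ for all of phase $l$ meets its coupler at one of the hits and is nulled. By induction, a leg that has not been nulled lies in a loop of index above $l$ after phase $l$. None remains after phase $K$, so Lemma 1 supplies $\pi_n$.

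By Lemma 3, all hit probabilities are at least some $p'=(1-o(1))p$. A geometric variable with parameter at least $p'$ is stochastically dominated by $1+Z/p'$, with $Z$ standard exponential. Phase $l$ lasts at most $\tau_l$ times the largest of $\tau_l$ independent such variables. The total duration is therefore dominated by $D+\Theta/p'$, and

$$F(t-s-1-J)\ge\Pr\bigl[\Theta\le(1-o(1))\mu_{st}-o(1)\bigr].$$

The distribution function of $\Theta$ is continuous and tends to $1$. The right side is thus $\Pr[\Theta\le\mu_{st}]-o(1)$, uniformly in $\mu_{st}$. Lemma 8 completes the proof. ∎

### A.4 The attaining circuits

Both constructions use one calculation. Suppose

$$\phi_w(G)=1-\tfrac12w\kappa^2G^2+O(\kappa^4),$$

uniformly for $|G|\le1$ and $w$ in a bounded subset of $\mathbb C$. Put $\Phi_w=\prod_{s<i<t}\phi_w(G_i)/\mathbb E\phi_w$. Each step contributes the factor $1+pw\bar w'+O(\kappa^6)$ to $\mathbb E\,\Phi_w\overline{\Phi_{w'}}$. Hence, uniformly for bounded $\mu=\mu_{st}$,

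$$\mathbb E\,\Phi_w\overline{\Phi_{w'}}=e^{\mu w\bar w'}+o(1). \tag{6}$$

**Proof of Theorem 4(b).** The lower bound is part (a), because $\Pr[\Gamma_K\le\mu]=\Pr[\operatorname{Poisson}(\mu)\ge K]$.

*Exact features.* The moment between the reference mode of step $s$ and tap $l$ at step $t$ is a nonzero constant times the transfer amplitude. Every contributing path passes the first $l$ taps once each. The taps therefore supply only a factor $\pm2^{-l/2}$, and we omit them.

Extend the cascade to infinitely many loops, which leaves the first $K$ unchanged. In one step, let $\xi$ be the input amplitude, $m_l$ the amplitude in loop $l$, and $b_l$ the rail amplitude after coupler $l$. Put $m(z)=\sum_lm_lz^{l-1}$ and $b(z)=\sum_lb_lz^{l-1}$.

With $\mathsf c=\cos\kappa G$ and $\mathsf s=\sin\kappa G$, the couplers give $b=\mathsf sm+\mathsf c(\xi+zb)$ and $m^+=\mathsf cm-\mathsf s(\xi+zb)$. Solving,

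$$b=\frac{\mathsf sm+\mathsf c\xi}{1-\mathsf cz},\qquad m^+=\frac{(\mathsf c-z)m-\mathsf s\xi}{1-\mathsf cz}.$$

Up to constants, the $K$ features of the pair $(s,t)$ are thus the first $K$ Taylor coefficients at $z=0$ of

$$\frac{\mathsf s_s}{1-\mathsf c_sz}\ \frac{\mathsf s_t}{1-\mathsf c_tz}\prod_{s<i<t}\frac{\mathsf c_i-z}{1-\mathsf c_iz}. \tag{7}$$

Substitute $x=\tan(\kappa G/2)$ and $w=(1+z)/(1-z)$. Then

$$\frac{\mathsf c-z}{1-\mathsf cz}=\frac{1-wx^2}{1+wx^2}=:\phi_w(G),\qquad
\frac{(1-z)\,\mathsf s}{\kappa\sigma(1-\mathsf cz)}=\frac{2x}{\kappa\sigma(1+wx^2)}=:\zeta_w(G).$$

For small $\kappa$, both functions are analytic on $|w|<4$. The function $\phi_w$ satisfies the hypothesis of (6), and $\zeta_w=\hat G+O(\kappa^2)$. Define

$$\Psi(w)=e^{-\mu w}\,\zeta_w(G_s)\,\zeta_w(G_t)\,\Phi_w .$$

Near $z=0$, this is (7) times an analytic function that does not depend on the drive. Its Taylor coefficients $\Psi_0,\dots,\Psi_{K-1}$ at $w=1$ are therefore real linear combinations of the features. At $w=0$ the intermediate drives drop out, and $\Psi(0)=\hat G_s\hat G_t+O(\kappa^2)$.

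*Extrapolation.* By (6), uniformly for $|w|,|w'|\le3$ and bounded $\mu$,

$$\mathbb E\,\Psi(w)\overline{\Psi(w')}=e^{-\mu}e^{\mu(w-1)(\bar w'-1)}+o(1).$$

Put $q_j=e^{-\mu}\mu^j/j!$. Cauchy's formula on $|w-1|=2$ gives

$$\langle\Psi_j,\Psi_{j'}\rangle=q_j\mathbf 1_{j=j'}+o(1),\qquad\langle\Psi(0),\Psi_j\rangle=(-1)^jq_j+o(1).$$

The readout $f_{st}=\sum_{j<K}(-1)^j\Psi_j$ therefore satisfies

$$\|\hat G_s\hat G_t-f_{st}\|^2=1-\sum_{j<K}q_j+o(1).$$

*All pairs together.* Fix $\mu_0$. Use this readout when $\mu_{st}\le\mu_0$, and use $f_{st}=0$ otherwise. In the second case the squared error exceeds the Poisson tail by at most $\Pr[\operatorname{Poisson}(\mu_0)<K]$.

Each error $\hat G_s\hat G_t-f_{st}$ depends only on steps $s,\dots,t$ and is odd in $G_s$ and in $G_t$. The errors of different pairs are therefore orthogonal. Use the readout $\sum\gamma_{st}f_{st}$, let $\kappa\to0$, and then let $\mu_0\to\infty$. ∎

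**Proof of Theorem 5.** The pair term of $y$ is $(G_s^2-\sigma^2)(G_t^2-\sigma^2)$, with squared norm $v^2$. By Lemma 3, $pT$ is stochastically dominated by $(1+o(1))(\frac14\Gamma_{K_2}+\Gamma_K)+o(1)$. Theorem 2(b) gives the lower bound.

For the upper bound, place $K$ lossless loops on separate rails, with zero offsets and phases. Choose the gains

$$\kappa_l=\kappa\sqrt{w_l},\qquad w_l=1+\eta\,3^{l-K},\qquad 0<\eta\le1 .$$

The $K_2$ sums $w=w_l+w_{l'}$ with $l\le l'$ are distinct. At step $s$, split one TMSV arm equally among the rails. All other inputs are vacuum.

At step $t$, the moment $\langle a_l^\dagger a_{l'}\rangle$ is a nonzero multiple of

$$\bigl(G_s^2G_t^2+O(\kappa^2)\bigr)\Phi_w,\qquad\phi_w=\cos(\kappa_lG)\cos(\kappa_{l'}G).$$

Let $e_w=(\mu^{j/2}w^j/\sqrt{j!})_{j\ge0}\in\ell^2$, so that $\langle e_w,e_{w'}\rangle=e^{\mu ww'}$ for real arguments. By (6), $\limsup R^*$ is at most $(\mathbb EG^4)^2$ times the squared distance of $e_0$ from the span of these $K_2$ vectors $e_w$.

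The vectors $u_w=e^{-2\mu w}e_w$ have the same span, and

$$\langle u_w,u_{w'}\rangle=e^{-4\mu}e^{\mu(w-2)(w'-2)}.$$

The Taylor coefficients $u^{(j)}$ at $w=2$ are thus orthogonal, with squared norms $e^{-4\mu}\mu^j/j!$. As $\eta\to0$, divided differences at the $K_2$ nodes converge to $u^{(0)},\dots,u^{(K_2-1)}$. Since $e_0=\sum_j(-2)^ju^{(j)}$, the limiting squared distance is at most

$$\sum_{j\ge K_2}e^{-4\mu}\frac{(4\mu)^j}{j!}=\Pr[\Gamma_{K_2}\le4\mu].\qquad∎$$

### A.5 Cross gates

**Proof of Proposition 6.** Work with $\tilde A=A\oplus\bar A$, which has no dark mode by the Jordan–Hölder theorem. Put $A_0=\tilde A(g_0)$. Let $\mathcal D_b$ be the span of all differences of two words of length $b$ in the matrices $\tilde A(g)$, with $g$ in the support. Then

$$A_0\mathcal D_b\subseteq\mathcal D_{b+1},\qquad\mathcal D_bA_0\subseteq\mathcal D_{b+1},\qquad\mathcal D_b\mathcal D_b\subseteq\mathcal D_{2b}.$$

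By the first inclusion, the spaces $A_0^{-b}\mathcal D_b$ increase and eventually equal a fixed space $\mathcal J$. By the second, conjugation by $A_0$ preserves $\mathcal J$. The third then gives $\mathcal J\mathcal J\subseteq\mathcal J$. Also $\tilde A(g)\in A_0(I+\mathcal J)$.

Suppose $I\notin\mathcal J$, and let $\mathcal B=\mathbb CI\oplus\mathcal J$. Every simple module of a finite-dimensional algebra occurs as a composition factor of each faithful module. Hence $\mathcal B/\mathcal J$ occurs in $\mathbb C^{2D}$. The layers of the radical filtration of this module are semisimple, and $A_0$ preserves the filtration.

In some layer, the vectors annihilated by $\mathcal J$ therefore form a nonzero $A_0$-invariant subspace. An eigenvector of $A_0$ in it gives a dark mode, a contradiction. So $A_0^b\in\mathcal D_b$ for some $b$.

A linear functional equal to $1$ on all words of length $b$ would vanish on $\mathcal D_b$ and equal $1$ on $A_0^b$, which is impossible. By continuity, the constant $1$ lies outside the span $U$ of the entries of $\tilde A(G_b)\cdots\tilde A(G_1)$ in $L^2$. The space $U$ is closed under conjugation, so the projection $u$ of $1$ onto it is real, with $\mathbb Eu=\|u\|^2=q<1$.

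Let $\pi_n$ be $1$ minus the product of copies of $u$ on $\lfloor n/b\rfloor$ consecutive blocks. Since $\mathbb E(uf)=\mathbb Ef$ for $f\in U$, this function satisfies the hypothesis of Lemma 8 with $F(n)=1-q^{\lfloor n/b\rfloor}$. Take $J=\lfloor(t-s)/2\rfloor$ for large lags, and enlarge $C_0$ to cover the remaining ones. ∎

**Proof of Proposition 7.** Multiplying the three gates gives

$$
A=\begin{pmatrix}\varepsilon\mathsf c&\alpha\\-\alpha\mathsf c^2-\mathsf s^2&\varepsilon\mathsf c\end{pmatrix},\qquad
B=-\mathsf s\begin{pmatrix}\varepsilon\\(1-\alpha)\mathsf c\end{pmatrix},\qquad
C=\mathsf s\begin{pmatrix}(1-\alpha)\mathsf c&\varepsilon\end{pmatrix}.
$$

Here $1-\alpha\le\varepsilon^2$, $\|A\|\le1$, and $\|A-Q\|=O(\varepsilon)$ for $Q=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Telescoping gives, uniformly in the drive,

$$C(G_t)A(G_{t-1})\cdots A(G_{s+1})B(G_s)=-\varepsilon^2y\,\bigl[(Q^{\ell-1})_{21}+O(\ell\varepsilon)\bigr].$$

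For even $\ell$, $(Q^{\ell-1})_{21}=\pm1$. The homodyne moment between the reference mode of step $s$ and the output at $t$ is a fixed nonzero multiple of this amplitude. Its single-shot variance is bounded in terms of the squeezing, because the state is Gaussian and the circuit is passive.

Rescale the measured moment by the appropriate constant times $\varepsilon^{-2}$. The squared bias is $O(\ell^2\varepsilon^2)\|y\|^2$ and the variance is at most $C_2/(\varepsilon^4S)$. ∎
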